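# A Short Proof for Learning to Bid with Unknown Private Values in Constrained First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper states $\tilde O(d\sqrt T)$ regret bounds for first-price auctions in which the bidder's value is an unobserved linear treatment effect and the highest competing bid follows a Gaussian linear model. It treats three settings: no constraint, a hard budget, and a Return-on-Spend (RoS) constraint. We give a short, self-contained proof of all three theorems and of the accompanying bound on RoS violation. The bidder regresses the outcome on the centered win indicator and adds a logarithmic barrier on the win probability to its Lagrangian. The regression controls a weighted squared error, and the barrier bounds the loss of a round by that same error. The proof needs no confidence sets, inverse propensity weights, sample splitting or burn-in. It also improves the regret to $\tilde O(\sqrt{dT})$.

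## 1. Introduction

An advertiser in a First-Price Auction (FPA) must decide how far below its value to bid, usually under a spending constraint. That value is the difference between what happens with the ad and what happens without it, and each auction reveals only one of the two. The paper *Learning to Bid with Unknown Private Values in Budget-Constrained First-Price Auctions* (Anonymous), which we call the **source paper**, studies this problem when the value and the competing bid are both linear in a $d$-dimensional context.

Its argument has many parts. The competing bid distribution is estimated by a spectral sample split. Values are estimated by truncated inverse propensity weighting, and bids are selected by the "better of two UCBs" rule of Wen et al. (2025) and then truncated. Several of the key estimates are imported from Wen et al. The RoS case adds a convexified CDF and a burn-in phase that estimates the Slater margin. We ask: *how much of this do the theorems require?*

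**Challenges.** A bid that wins with probability $q$ carries information of order $q(1-q)$ about the value, so a bidder who nearly always wins, or nearly always loses, learns little. The probability $q$ must itself be estimated. Under constraints, both errors are multiplied by a dual variable.

**Our Contributions.** We resolve each difficulty with an elementary argument.

- **One regression.** Ridge regression on the centered win indicator bounds $\sum_t q_t(1-q_t)\Delta_t^2$ by $\tilde O(d)$, where $\Delta_t$ is the error in the predicted value. Having to estimate $q_t$ costs only an additive term (Lemma 4.1).
- **One inequality for bidding.** With the barrier $\eta\log(q(1-q))$, first-order optimality bounds the Lagrangian loss of a round by $O(\eta+q_t(1-q_t)\Delta_t^2/\eta)$ plus the CDF error, at every shadow price (Lemma 4.2).
- **No cap on the multiplier.** The constrained theorems follow from scalar recursions. The RoS multiplier stays bounded by itself, so the Slater margin is never estimated.

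The only concentration results we quote are the Markov and Azuma–Hoeffding inequalities.

### 1.1. Related Work

**Online First-price Auctions:** The treatment-effect model is that of Wen et al. (2025). Without constraints, they obtain $\tilde O(d\sqrt T)$ regret for linear competing bids and $\tilde O(\sqrt{dT})$ for i.i.d. ones. The weight $q(1-q)$ is already central to their analysis. Hu et al. (2026), under the same title as the source paper, use confidence bands and controlled exploration in a different model, with bounded nonparametric noise, nonnegative uplift, and a zero bid that never wins. They also treat binary feedback. Our results concern the model of the source paper and do not cover that variant.

**Online Bidding with Constraints:** Our budget update is the pacing rule of Balseiro & Gur (2019), used for FPAs by Wang et al. (2023). The multiplicative RoS update follows Feng et al. (2023). Deng et al. (2025) study randomized first-price bids under an RoS constraint.

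**Online Learning with Constraints:** Han et al. (2023) and Slivkins et al. (2022) combine Lagrangians with online regression. That a Slater condition keeps uncapped multipliers bounded is known from Yu et al. (2017) and Castiglioni et al. (2024).

**Bandits via Regression:** The barrier is a form of inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), and Lemma 4.2 adapts the barrier argument of Foster et al. (2020). Centering the treatment goes back to Robinson (1988) and underlies the R-learner (Nie & Wager, 2021). It is used in bandits by Greenewald et al. (2017) and Krishnamurthy et al. (2018), and under a budget by Lin et al. (2026). Closest in method is Carranza et al. (2023), who pair the centered loss with inverse gap weighting for finitely many arms and known propensities. What we add is the application to auctions through a barrier on the win probability alone, the handling of estimated propensities in this scheme, and the correction to the RoS update in Section 5.

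## 2. Problem Formulation and Main Results

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. For a function $\psi$ and a distribution $P$ on bids, $\psi(P)=\int\psi\,dP$. The $\sigma$-field $\mathcal H_t$ is generated by the first $t$ rounds, and $\mathbb E_t$ denotes expectation given $\mathcal H_{t-1}$ and the context $x_t$.

### 2.2. Problem Formulation

In round $t\in[T]$ the bidder sees an i.i.d. context $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and bids $b_t\in[0,1]$. It then sees the highest competing bid $m_t$. Let $o_t=\mathbb I[b_t\ge m_t]$. Of the potential outcomes $v_{t,0},v_{t,1}\in[0,1]$, only $y_t=v_{t,o_t}$ is revealed. A bid $b$ pays $c_t(b)=b\,\mathbb I[b\ge m_t]$. The model is
$$v_t:=\mathbb E[v_{t,1}-v_{t,0}\mid x_t]=\theta_\star^\top x_t,\qquad m_t=\phi_\star^\top x_t+\xi_t .$$
The parameters are unknown, with the normalization $\|\theta_\star\|,\|\phi_\star\|\le1$ of Wen et al. (2025). The value $v_t$ may be negative, and the baseline $\mathbb E_tv_{t,0}$ is arbitrary. Let $F_t$ and $f_t$ be the CDF and density of $m_t$ given $x_t$.

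### 2.3. Budget Constraint and Regret Definition

Here the reward is $r_t(b)=\mathbb I[b\ge m_t](v_{t,1}-v_{t,0}-b)$. Given a budget $B>0$, bidding stops at the first round $\tau$ with $\sum_{s<\tau}c_s(b_s)+b_\tau>B$. If there is no such round, $\tau=T+1$. Let $\mathrm{OPT}$ be the supremum of the expected total reward over stationary policies with expected total payment at most $B$. Put $Z=T/B$ and
$$R_T^{\rm Bgt}=\mathrm{OPT}-\sum_{t<\tau}r_t(b_t).$$
The case $B=\infty$ defines $R_T^{\rm Unc}$.

### 2.4. RoS Constraint

Here $r_t(b)=\mathbb I[b\ge m_t](v_{t,1}-v_{t,0})$, and the slack is $g_t=r_t-c_t$. Now $\mathrm{OPT}$ is the supremum over stationary policies with nonnegative expected slack. Regret and violation are
$$R_T^{\rm RoS}=\mathrm{OPT}-\mathbb E\sum_t r_t(b_t),\qquad V_T^{\rm RoS}=-\mathbb E\sum_t g_t(b_t).$$
In both settings the benchmark policies may be randomized. The assumptions are numbered as in the source paper.

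**Assumption 2.1** (Unconfoundedness). Given $x_t$, the pair $(v_{t,1},v_{t,0})$ is independent of $m_t$.

**Assumption 2.2** (Conditional Independence). Given the contexts, the triples $(v_{t,1},v_{t,0},m_t)$ are independent, each depending only on its own context.

**Assumption 2.3** (Bounded Density). $f_t\le L$.

**Assumption 2.4** (Noise Property). Given $x_t$, $\xi_t\sim N(0,\sigma^2)$, with $\sigma$ unknown.

**Assumption 2.5** (Linear Growth Budget). $Z=O(1)$.

**Assumption 2.6** (Strong Slater Condition). Some stationary policy has expected slack at least $\delta>0$ per round.

**Assumption 2.7** (Context Diversity and Propensity Overlap). $\mathbb E[x_tx_t^\top]\succ0$, and for every $t$ the average of $F_t(b)(1-F_t(b))$ over a uniform bid $b$ is at least $c_{\rm var}>0$.

From Assumption 2.7 we use only the consequence $1-F_t(0)\ge c_{\rm var}$. Assumptions 2.3 and 2.4 give $1/\sigma\le\sqrt{2\pi}L$.

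Throughout, $T\ge\max\{3,d,\sigma,1/\sigma\}$. This costs only an additive constant: regret and violation never exceed $3T$, which for smaller $T$ is at most $3\sqrt{dT}+3\max\{3,\sigma,1/\sigma\}$.

### 2.5. Main Results

For a confidence parameter $\alpha\in(0,1)$, set
$$D=5000\,d\log(T/\alpha),\qquad \eta=\sqrt{D/T},\qquad \mathcal E=3\sqrt{DT}=\tilde O(\sqrt{dT}).$$
The numerical constants are not optimized. All three bounds are achieved by Algorithm 1 in Section 4.

**Theorem 2.8.** *Under Assumptions 2.1–2.4, with probability at least $1-3\alpha$,*
$$R_T^{\rm Unc}\le5\mathcal E .$$

**Theorem 2.9.** *Under Assumptions 2.1–2.4, with probability at least $1-3\alpha$,*
$$R_T^{\rm Bgt}\le5\mathcal E+Z\sqrt T+Z .$$
*Under Assumption 2.5 this is $\tilde O(\sqrt{dT})$.*

**Theorem 2.10.** *Under Assumptions 2.1–2.4, 2.6 and 2.7, take $\alpha=1/T$ and put $\Lambda=14/\delta$ and $K=1/c_{\rm var}+3/\sigma+6/\sigma^2$. Then*
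$$R_T^{\rm RoS}\le(12\Lambda+20K)\,\mathcal E+8,\qquad V_T^{\rm RoS}\le(8\log\Lambda+22K)\,\mathcal E+8 .$$

These imply Theorems 2.8–2.10 of the source paper. They also give the finer rates stated in its Theorems 4.1 and 5.1: $\tilde O((d+Z)\sqrt T)$ with high probability under a budget, and regret $\tilde O(d\sqrt T/\delta)$ with violation $\tilde O(\sqrt{dT})$ under RoS. The source paper treats $L$ and $c_{\rm var}$ as constants. Here they enter only through $K=O(L^2+1/c_{\rm var})$. The algorithm does not need to know $\sigma$, $L$, $\delta$ or $c_{\rm var}$.

## 3. Estimating the Competing Bid Distribution

We use Bayesian linear regression. The prior is only a device, and the guarantee holds for each fixed $(\phi_\star,\sigma)$. Let $\phi\sim N(0,I_d)$ and, independently, let the noise variance $s$ be uniform on $(0,2T^2]$. Let $\hat f_t$ be the posterior predictive density of $m_t$ given $x_t$ and $(x_i,m_i)_{i<t}$. Its CDF $\hat F_t$ is continuous with values in $(0,1)$. We measure the error by the Hellinger distance
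$$h_t=\Big(\int\big(\sqrt{f_t}-\sqrt{\hat f_t}\big)^2\Big)^{1/2}.$$

**Lemma 3.1** (Distribution Error). *For every bid distribution $P$, with $q=\hat F_t(P)$,*
$$|F_t(P)-q|\le h_t,\qquad |F_t(P)-q|\le3h_t\sqrt{q(1-q)}+h_t^2. \tag{1}$$
*With probability at least $1-\alpha$, $\ \sum_t h_t^2\le13\,d\log(T/\alpha)$.*

The proof, in Appendix A, is the standard mixture argument (Yang & Barron, 1999; Zhang, 2006; Foster et al., 2021).

## 4. The Primal-dual Framework and the Budget Constrained/Unconstrained Setting

---

**Algorithm 1** Barrier Bidding

Start from $\lambda_1=0$ in the unconstrained and budget modes, and from $\lambda_1=1$ in the RoS mode. In round $t$:

1. **Estimation.** Form $\hat F_t$. Put $\hat v_t=\hat\theta_t^\top x_t$, where $\hat\theta_t$ minimizes over $\|\theta\|\le1$ the function
$$\Phi_t(\theta)=\|\theta\|^2+\sum_{s<t}\big(y_s-(o_s-q_s)\,\theta^\top x_s\big)^2 .$$

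2. **Primal step.** Set $\gamma_t=\lambda_t/(1+\lambda_t)$ in the RoS mode and $\gamma_t=1+\lambda_t$ otherwise. Let $\hat J_t(b)=(\hat v_t-\gamma_tb)\hat F_t(b)$. Among distributions on $\mathcal B_t=\{b\in[0,1]:\gamma_tb\le1\}$, let $P_t$ maximize
$$\hat J_t(P)+\eta\log\hat F_t(P)+\eta\log\big(1-\hat F_t(P)\big). \tag{2}$$
Put $q_t=\hat F_t(P_t)$ and draw $b_t\sim P_t$.

3. **Dual step.** In the RoS mode, use (4) below. Otherwise, with $\rho=\min\{1,B/T\}$ and $\kappa=Z/\sqrt T$, set
$$\lambda_{t+1}=\max\{0,\ \lambda_t+\kappa(c_t(b_t)-\rho)\}.$$

---

The objective (2) is a continuous concave function of the estimated win probability and payment. This pair ranges over a compact convex subset of $(0,1)\times[0,1]$, so $P_t$ exists. In the analysis we let the algorithm run for all $T$ rounds, which changes nothing before $\tau$.

The true Lagrangian is $J_t(b)=(v_t-\gamma_tb)F_t(b)$. Since $v_t\le1$, it is nonincreasing for $b\ge1/\gamma_t$. Its maximum $J_t^*$ over $[0,1]$ is therefore attained at some $b_t^*\in\mathcal B_t$. On $\mathcal B_t$ we have $v_t-\gamma_tb\in[-2,1]$. Define
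$$\ell_t=J_t^*-J_t(P_t)\in[0,3],\qquad \Delta_t=\hat v_t-v_t\in[-2,2],$$
$$w_t=q_t(1-q_t),\qquad \varepsilon_t=\eta+h_t+w_t\Delta_t^2/\eta .$$

**Lemma 4.1** (Value Error). *In every mode, with probability at least $1-2\alpha$, both $\sum_t h_t^2$ and $\sum_t w_t\Delta_t^2$ are at most $D$. On this event $\sum_t\varepsilon_t\le\mathcal E$.*

The proof is in Appendix B.1. The next lemma shows that no other information about the estimates is needed.

**Lemma 4.2** (One-round Inequality). *In every round,*
$$\ell_t+\frac\eta2\cdot\frac{1-\hat F_t(b_t^*)}{1-q_t}\le4\varepsilon_t. \tag{3}$$

*Proof.* Drop the index $t$, and put
$$q^*=\hat F(b^*),\qquad S=\frac{q^*}{q}+\frac{1-q^*}{1-q}.$$
The derivative of (2) at $P$, in the direction of the point mass at $b^*$, is nonpositive. This says
$$\hat J(b^*)-\hat J(P)\le2\eta-\eta S .$$
Since $J(b)-\hat J(b)=-\Delta\hat F(b)+(v-\gamma b)(F(b)-\hat F(b))$, the first bound in (1) gives
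$$\ell\le2\eta-\eta S+|\Delta|\,|q^*-q|+4h .$$
Finally, $(q^*-q)^2\le|q^*-q|\le q^*(1-q)+q(1-q^*)=wS$. Hence
$$|\Delta|\,|q^*-q|\le|\Delta|\sqrt{wS}\le\frac{\eta S}2+\frac{w\Delta^2}{2\eta},$$
and so $\ell+\eta S/2\le4\varepsilon$. ∎

Together the two lemmas give $\sum_t\ell_t\le4\mathcal E$, however the multipliers move. Theorems 2.8 and 2.9 follow by telescoping $\lambda_t^2$ (Appendix B.2).

## 5. Bidding under the RoS Constraint without Burn-in

Payments are observed, but the slack is not. Write $\bar g_t=\mathbb E_tg_t(b_t)$ and $\bar r_t=\mathbb E_tr_t(b_t)$. The plug-in estimate
$$\hat g_t=\int(\hat v_t-b)\hat F_t(b)\,dP_t(b)$$
differs from $\bar g_t$ by about $q_t\Delta_t$, and Lemma 4.1 says little about this when $q_t$ is near one. We cover the gap with a correction $u_t$:
$$u_t=\min\Big\{2,\frac{\eta}{1-q_t}\Big\},\qquad \tilde g_t=\hat g_t+(2\gamma_t-1)u_t,\qquad \lambda_{t+1}=\lambda_t\exp\Big(-\frac{\tilde g_t}{8\mathcal E}\Big). \tag{4}$$
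Thus $|\tilde g_t|\le4$. The correction is pessimistic when $\lambda_t<1$, which protects the constraint. It is optimistic when $\lambda_t>1$, which keeps the multiplier bounded.

**Lemma 5.1** (Corrected Slack). *In every round,*
$$-2(1-\gamma_t)u_t-2\varepsilon_t\ \le\ \tilde g_t-\bar g_t\ \le\ 2\gamma_tu_t+2\varepsilon_t, \tag{5}$$
$$\gamma_tu_t\le10K\varepsilon_t. \tag{6}$$

The reason for (6) is that an optimal bid at shadow price $\gamma_t$ loses with probability at least $\gamma_t/K$. The second term in (3) transfers this property to the algorithm.

**Lemma 5.2** (Upper Bound on the Multiplier). *With probability at least $1-3\alpha$, the event of Lemma 4.1 holds and $\lambda_t\le\Lambda$ for all $t\le T+1$.*

Theorem 2.10 follows by telescoping $\log\lambda_t$ for the violation and $\lambda_t$ for the regret. The proofs are in Appendix C.

## Conclusion and Perspective

All three guarantees follow from one regression bound and one first-order condition, at the rate $\tilde O(\sqrt{dT})$. This is the order of the lower bound of Wen et al. (2025) for general Lipschitz CDFs, though we prove no lower bound for the Gaussian subclass. Gaussian noise is used only in Lemma 3.1 and in the hazard-rate estimate behind (6). We have treated the integrals and maximizations in Algorithm 1 as exact and have not analyzed running time. It would be interesting to find an equally short argument for binary feedback.

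## A. Proof of Lemma 3.1

**The bounds (1).** Let $\psi(m)=P(\{b:b\ge m\})\in[0,1]$, so that $F_t(P)=\int\psi f_t$ and $q=\int\psi\hat f_t$. By Cauchy–Schwarz,
$$|F_t(P)-q|\le\tfrac12\int|f_t-\hat f_t|\le h_t .$$
The triangle inequality in $L^2(\psi\,dm)$ gives $|\sqrt{F_t(P)}-\sqrt q|\le h_t$, and hence $|F_t(P)-q|\le2h_t\sqrt q+h_t^2$. Using $1-\psi$ gives the same bound with $\sqrt{1-q}$ in place of $\sqrt q$. Since $\min\{q,1-q\}\le2q(1-q)$, the second bound follows.

**The cumulative bound.** Consider the parameters satisfying
$$\|\phi-\phi_\star\|_\infty\le\frac1{T^2\sqrt d},\qquad 1+\frac1T\le\frac s{\sigma^2}\le1+\frac2T .$$
They have $\|\phi\|\le2$, so their prior mass is at least
$$e^{-2}\Big(\frac{2}{T^2\sqrt{2\pi d}}\Big)^d\frac{\sigma^2}{2T^3}\ge e^{-2}\,T^{-3d-6}.$$
For such parameters put $\mu=\phi_\star^\top x_t$ and $\mu'=\phi^\top x_t$, so that $|\mu-\mu'|\le T^{-2}\le\sigma/T$. By Cauchy–Schwarz,
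$$\frac{(m-\mu')^2}{s}\le\frac{(m-\mu)^2}{\sigma^2}+\frac{(\mu-\mu')^2}{s-\sigma^2}.$$
The $N(\mu',s)$ density $f_t^{\phi,s}$ therefore satisfies, at every $m$,
$$\log\frac{f_t(m)}{f_t^{\phi,s}(m)}\le\frac12\log\frac s{\sigma^2}+\frac{(\mu-\mu')^2}{2(s-\sigma^2)}\le\frac2T .$$
By Bayes' rule, $\prod_t\hat f_t(m_t)$ is the prior mean of $\prod_tf_t^{\phi,s}(m_t)$. Restricting this mean to the parameters above gives
$$\sum_t\log\frac{f_t(m_t)}{\hat f_t(m_t)}\le4+(3d+6)\log T\le13\,d\log T .$$
Apply Lemma D.1 to $X_t=\frac12\log(f_t(m_t)/\hat f_t(m_t))$. Since $\mathbb E_te^{-X_t}=1-h_t^2/2\le e^{-h_t^2/2}$, with probability at least $1-\alpha$ we get $\sum_th_t^2\le13\,d\log T+2\log(1/\alpha)$. ∎

## B. Proof Details of Section 4

### B.1. Proof of Lemma 4.1

Put $a_t=o_t-q_t$. The residuals $n_t=y_t-a_tv_t$ and $\hat n_t=y_t-a_t\hat v_t$ lie in $[-2,2]$. The excess loss
$$X_t=\hat n_t^2-n_t^2=a_t^2\Delta_t^2-2a_t\Delta_tn_t$$
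therefore satisfies $|X_t|\le4$ and $|X_t|\le4|a_t\Delta_t|$. We bound $\sum_tX_t$ from both sides.

**Step 1: Upper bound.** This is the usual potential argument for online ridge regression (Vovk, 2001; Azoury & Warmuth, 2001). Let $z_t=a_tx_t$, $A_t=I+\sum_{s<t}z_sz_s^\top$ and $\zeta=\hat\theta_{t+1}-\hat\theta_t$. The quadratic $\Phi_t$ has Hessian $2A_t$, and $\hat\theta_t$ minimizes it over a convex set. Hence
$$\begin{aligned}\Phi_{t+1}(\hat\theta_{t+1})-\Phi_t(\hat\theta_t)&\ge\|\zeta\|_{A_t}^2+(\hat n_t-z_t^\top\zeta)^2\\&=\hat n_t^2-2\hat n_tz_t^\top\zeta+\|\zeta\|_{A_{t+1}}^2\ \ge\ \hat n_t^2-4\|z_t\|_{A_{t+1}^{-1}}^2 .\end{aligned}$$
Moreover,
$$\|z_t\|_{A_{t+1}^{-1}}^2=1-\frac{\det A_t}{\det A_{t+1}}\le\log\frac{\det A_{t+1}}{\det A_t}.$$
Sum over $t$, using $\Phi_1(\hat\theta_1)=0$ and $\Phi_{T+1}(\hat\theta_{T+1})\le\Phi_{T+1}(\theta_\star)\le1+\sum_tn_t^2$. This gives
$$\sum_tX_t\le1+4d\log(1+T)\le9\,d\log T. \tag{7}$$

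**Step 2: Lower bound.** Given $\mathcal H_{t-1}$ and $x_t$, the indicator $o_t$ is independent of the potential outcomes. Hence
$$\mathbb E_t[n_t\mid o_t]=(1-q_t)\,\mathbb E_tv_{t,0}+q_t\,\mathbb E_tv_{t,1}=:\nu_t\in[0,1],$$
which does not depend on $o_t$. Let $\beta_t=F_t(P_t)-q_t$. Then $\mathbb E_ta_t=\beta_t$ and $\mathbb E_ta_t^2=w_t+(1-2q_t)\beta_t$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\begin{aligned}-32\log\mathbb E_te^{-X_t/32}&\ge\mathbb E_t\big[X_t-X_t^2/32\big]\ \ge\ \mathbb E_t\big[\tfrac12a_t^2\Delta_t^2-2a_t\Delta_tn_t\big]\\&=\tfrac12w_t\Delta_t^2+\beta_t\Delta_t\big(\tfrac12(1-2q_t)\Delta_t-2\nu_t\big)\\&\ge\tfrac12w_t\Delta_t^2-3|\beta_t\Delta_t| .\end{aligned}$$
By the second bound in (1),
$$3|\beta_t\Delta_t|\le9h_t\sqrt{w_t}\,|\Delta_t|+6h_t^2\le\tfrac14w_t\Delta_t^2+87h_t^2 .$$
Lemma D.1 for $X_t/32$, together with (7), now gives, with probability at least $1-\alpha$,
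$$\tfrac14\sum_tw_t\Delta_t^2\le9\,d\log T+32\log(1/\alpha)+87\sum_th_t^2 .$$
If the event of Lemma 3.1 also holds, then
$$\sum_tw_t\Delta_t^2\le4(32+87\cdot13)\,d\log(T/\alpha)\le D .$$
Finally, $\sum_t\varepsilon_t\le\eta T+\sqrt{TD}+D/\eta=\mathcal E$ by Cauchy–Schwarz. ∎

### B.2. Proof of Theorems 2.8 and 2.9

Abbreviate $r_t=r_t(b_t)$ and $c_t=c_t(b_t)$, and let $n=\tau-1$. Put $Y_t=r_t-\lambda_tc_t+\ell_t$. Since $\gamma_tb_t\le1$, we have $|Y_t|\le5$. Also $\mathbb E_tY_t=J_t^*$.

The maximum $J_t^*$ is at least the value of $J_t$ under any feasible policy, and $x_t$ is independent of $\mathcal H_{t-1}$. Hence
$$\mathbb E[Y_t\mid\mathcal H_{t-1}]\ge\mathrm{OPT}/T-\lambda_t\rho .$$
Apply Lemma D.2 on $[n]$, and use $\sum_t\ell_t\le4\mathcal E$ and $\mathrm{OPT}\le T$. With probability at least $1-3\alpha$,
$$\mathrm{OPT}-\sum_{t\le n}r_t\le5\mathcal E+(T-n)-\sum_{t\le n}\lambda_t(c_t-\rho). \tag{8}$$
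If $B\ge T$, then $n=T$ and every $\lambda_t$ is zero. This proves Theorem 2.8, and Theorem 2.9 in that case.

Now let $B<T$. Summing $\lambda_{t+1}^2\le\lambda_t^2+2\kappa\lambda_t(c_t-\rho)+\kappa^2$ gives
$$-\sum_{t\le n}\lambda_t(c_t-\rho)\le\frac{\kappa T}2-\frac{\lambda_{n+1}^2}{2\kappa}.$$
If $n<T$, then $\sum_{t\le n}c_t>B-1$, so
$$\lambda_{n+1}\ge\kappa\sum_{t\le n}(c_t-\rho)\ge\kappa\big(\rho(T-n)-1\big).$$
Thus $T-n\le Z+Z\lambda_{n+1}/\kappa$, which also holds when $n=T$. The right side of (8) is therefore at most
$$5\mathcal E+Z+\frac{\kappa T}2+\frac{2Z\lambda_{n+1}-\lambda_{n+1}^2}{2\kappa}\le5\mathcal E+Z+\frac{\kappa T}2+\frac{Z^2}{2\kappa}=5\mathcal E+Z+Z\sqrt T .\qquad∎$$

## C. Proof Details of Section 5

### C.1. Proof of Lemma 5.1

Drop the index $t$. We have $q|\Delta|\le u+w\Delta^2/(4\eta)$. This is immediate if $u=2$, and follows from the AM–GM inequality if $u=\eta/(1-q)$. By (1),
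$$|\hat g-\bar g|\le q|\Delta|+2h\le u+2\varepsilon .$$
Adding $(2\gamma-1)u$ to $\hat g-\bar g$ proves (5).

For (6), we first show that
$$\gamma\le K\big(1-F(b^*)\big). \tag{9}$$
If $b^*=0$, this follows from $\gamma\le1$ and $1-F(0)\ge c_{\rm var}$.

If $b^*>0$, then $J'(b^*)\ge0$, so $\gamma F(b^*)\le(v-\gamma b^*)f(b^*)\le f(b^*)$. Put $z=(b^*-\phi_\star^\top x)/\sigma$, so that $|z|\le2/\sigma$. Then
$$\frac{1-F(b^*)}{f(b^*)}=\sigma\int_0^\infty e^{-zy-y^2/2}\,dy\ge\frac{\sigma}{3(1+|z|)},$$
because the integrand is at least $1/e$ for $y\le1/(1+|z|)$. Hence $\gamma F(b^*)\le(3/\sigma+6/\sigma^2)(1-F(b^*))$. Adding $\gamma(1-F(b^*))\le(1-F(b^*))/c_{\rm var}$ proves (9).

By (9), (1) and (3),
$$\frac{\gamma u}K\le\big(1-\hat F(b^*)+h\big)u\le\eta\,\frac{1-\hat F(b^*)}{1-q}+2h\le10\varepsilon .\qquad∎$$

### C.2. Proof of Lemma 5.2

Since $\gamma_t\le1$, we have $J_t(b)\ge\mathbb E_tg_t(b)$ for every $b$. The Slater policy then shows that $\mathbb E[J_t^*\mid\mathcal H_{t-1}]\ge\delta$. Work on the events of Lemma 4.1 and of Lemma D.2 for $Y_t=J_t^*$. They hold together with probability at least $1-3\alpha$.

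Payments are at most one, so $\bar g_t\ge J_t^*-\ell_t-(1-\gamma_t)$. Combine this with (3), (5), $u_t\le2$ and $1-\gamma_t\le1/\lambda_t$ to get
$$\tilde g_t\ge J_t^*-5/\lambda_t-6\varepsilon_t .$$
Hence $\sum_{t\in I}\tilde g_t\ge-7\mathcal E$ on every interval $I$ throughout which $\lambda_t\ge5/\delta$.

Suppose $\lambda_t\ge5/\delta$, and let $s<t$ be the last round with $\lambda_s<5/\delta$. It exists because $\lambda_1=1$ and $\delta\le1$. Taking $I=\{s+1,\dots,t-1\}$ and using $\tilde g_s\ge-4$,
$$\lambda_t\le\frac5\delta\exp\Big(\frac{4+7\mathcal E}{8\mathcal E}\Big)\le\frac{5e}\delta\le\Lambda .\qquad∎$$

### C.3. Proof of Theorem 2.10

Work on the events of Lemma 5.2 and of Lemma D.2 for
$$Y_t=\mathbb I[\lambda_t\le\Lambda]\,(1+\lambda_t)J_t^*/\Lambda .$$
They hold together with probability at least $1-4/T$.

**Part 1: Violation.** By (4), (5) and (6),
$$-\sum_t\bar g_t\le-\sum_t\tilde g_t+22K\mathcal E=8\mathcal E\log\lambda_{T+1}+22K\mathcal E\le(8\log\Lambda+22K)\,\mathcal E. \tag{10}$$

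**Part 2: Regret.** For every bid $b$,
$$(1+\lambda_t)J_t(b)=\mathbb E_t[r_t(b)+\lambda_tg_t(b)] .$$
Comparison with feasible policies gives $\mathbb E[(1+\lambda_t)J_t^*\mid\mathcal H_{t-1}]\ge\mathrm{OPT}/T$. On our event every indicator in $Y_t$ equals one, so
$$\mathrm{OPT}-\Lambda\mathcal E\le\sum_t(1+\lambda_t)J_t^*=\sum_t\big(\bar r_t+\lambda_t\bar g_t+(1+\lambda_t)\ell_t\big).$$
By (3), $\sum_t(1+\lambda_t)\ell_t\le8\Lambda\mathcal E$. Since $\lambda_t(1-\gamma_t)=\gamma_t$, the bounds (5) and (6) give
$$\sum_t\lambda_t\bar g_t\le\sum_t\lambda_t\tilde g_t+(20K+2\Lambda)\,\mathcal E .$$
Applying $e^{-x}\le1-x+x^2$ to (4) gives $\lambda_t\tilde g_t\le8\mathcal E(\lambda_t-\lambda_{t+1})+2\Lambda/\mathcal E$. Therefore
$$\sum_t\lambda_t\tilde g_t\le8\mathcal E+2\Lambda T/\mathcal E\le\Lambda\mathcal E,$$
where we used $\Lambda\ge14$ and $\mathcal E^2\ge9T$. Altogether,
$$\mathrm{OPT}-\sum_t\bar r_t\le(12\Lambda+20K)\,\mathcal E. \tag{11}$$

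The left sides of (10) and (11) have expectations $V_T^{\rm RoS}$ and $R_T^{\rm RoS}$. Each is always at most $2T$, so the complementary event adds at most $8$ to either expectation. ∎

## D. Technical Lemmas

**Lemma D.1.** *Let $X_t$ be $\mathcal H_t$-measurable with $\mathbb E_te^{-X_t}<\infty$. With probability at least $1-\alpha$,*
$$-\sum_t\log\mathbb E_te^{-X_t}\le\sum_tX_t+\log(1/\alpha).$$

*Proof.* The product $\prod_t\big(e^{-X_t}/\mathbb E_te^{-X_t}\big)$ has mean one. Apply Markov's inequality. ∎

**Lemma D.2.** *Let $Y_t$ be $\mathcal H_t$-measurable with $|Y_t|\le5$. With probability at least $1-\alpha$, every interval $I\subseteq[T]$ satisfies*
$$\sum_{t\in I}Y_t\ge\sum_{t\in I}\mathbb E[Y_t\mid\mathcal H_{t-1}]-\mathcal E .$$

*Proof.* By the Azuma–Hoeffding inequality, a sum of at most $T$ martingale differences bounded by $10$ falls below $-\mathcal E$ with probability at most $\exp(-\mathcal E^2/(200T))\le\alpha/T^2$. There are at most $T^2$ nonempty intervals. ∎
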